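# A Study of What a ReLU Gate Is Worth over Boolean Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU gate passes on a real number, while a linear threshold (LTF) gate passes on a single bit. Mukherjee and Basu asked whether this makes ReLU circuits substantially smaller or shallower when the inputs and the output are all Boolean. We prove two kinds of results about this question, both for arbitrary real weights.

- **ReLU gates save exponentially in size.** For a convex piecewise linear function with rational coefficients, we show that the LTF gate complexity of its Boolean version is *exactly* its number of pieces, once the inputs have enough bits. This gives an explicit Boolean function which has one hidden layer of $s$ ReLU gates but needs $2^s$ LTF gates at any depth. The gap is optimal up to a factor of $2$. Against depth $2$ we get a gap of $O(\log n)$ versus $n/\mathrm{polylog}(n)$ gates on $n$ bits, which is optimal up to logarithms.
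- **ReLU gates cannot replace a layer.** For every $d\ge2$ we give a Boolean function with $O(\log^{d-1}n)$ LTF gates at depth $d$ which needs $n^{\Omega(1/d)}$ gates at depth $d-1$, even if ReLU gates are allowed.

Both separations also hold on average under explicit distributions.

## 1 Introduction

Threshold circuits are the classical model of neural nets in complexity theory, while the nets in use today are built from ReLU gates. Over Boolean inputs two ReLU gates can imitate one LTF gate. Conversely, Maass (1997) showed that piecewise linear nets of constant depth and polynomial size have threshold circuits of constant depth and polynomial size. But that conversion is charged against the number $n$ of input bits. It says little about a net with few neurons which reads many bits, as happens when the inputs are numbers written to high precision.

Mukherjee and Basu (2017), in work included in Chapter 2 of Mukherjee (2020), noted that a real valued linear function can take $2$ ReLU gates and $\Omega(n)$ LTF gates, because it can have $2^n$ values. This argument is unavailable when the output is Boolean. They left open whether ReLU gates can significantly beat LTF gates in size or in depth. We take this up as two questions.

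1. **Question 1.** Can a Boolean function need superpolynomially more LTF gates than ReLU gates, whatever the depth of the LTF circuit?
2. **Question 2.** Can ReLU gates always make up for a missing layer?

We answer the first positively and the second negatively.

The usual lower bounds for LTF circuits of unrestricted depth treat each gate as one threshold query (Gröger and Turán, 1991; Nisan, 1993). A ReLU circuit can also be evaluated with one threshold query per gate, and so such bounds extend to ReLU nets (Vardi et al., 2021). Hence they cannot settle Question 1. We use a finer difference. In a ReLU circuit, earlier answers can change the *direction* of the next query. In an LTF circuit they can change only its *offset*.

This links Boolean complexity to the number of pieces, the measure by which Arora et al. (2018) and Mukherjee (2020) study neural functions over real inputs.

### 1.1 Notation and definitions

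Throughout, $C$ and $C'$ denote absolute constants, and logarithms are natural unless a base is shown.

**Definition 1 (Circuits).** A circuit on $\{0,1\}^n$ is a sequence of gates. Each gate applies its activation to an affine function, with arbitrary real coefficients, of the input bits and the outputs of earlier gates.

- A *ReLU gate* has the activation $z\mapsto\max\{0,z\}$.
- An *LTF gate* has the activation $z\mapsto\mathbf 1[z\ge0]$.
- For $Q\ge2$, a *$Q$-level gate* has any activation which is constant on each part of a partition of $\mathbb R$ into at most $Q$ intervals.

The last gate is the output and is always an LTF gate. We write $S$ for the number of gates and $E$ for the number of *inner wires*, which are those running from a gate to a gate. The *depth* is the largest number of gates on a path. We always have $S+E\le S^2$. For formulas and for depth $2$ circuits we have $E<S$.

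**Definition 2 (Integral pieces).** A function $f:\mathbb R^r\to\mathbb R$ has *$p$ integral pieces of height $K$* if there are points $a^1,\dots,a^p\in\mathbb Z^r$ and distinct vectors $c^1,\dots,c^p\in\{-K,\dots,K\}^r$ such that, for every $P\in\{1,\dots,p\}$,
$$f(a^P)\in\mathbb Z,\qquad f(a^P+y)=f(a^P)+\langle c^P,y\rangle\quad\text{for all }y\in[0,1]^r .$$

A piecewise linear function with rational coefficients and $p$ distinct gradients has this form after its domain and range are rescaled.

**Definition 3 (The Boolean version of $f$).** We write numbers in two's complement with $m$ fractional bits, that is, as
$$-2^hx_h+\sum_{j=0}^{h-1}2^jx_j+\sum_{i=1}^m2^{-i}x_{-i}.$$
Here $h\ge0$ is large enough to represent the values $f(a^P)$ and the coordinates of the $a^P$. The Boolean function $[f]_m$ reads the bits of $T:=r+2K$ such numbers and outputs
$$[f]_m(a,b,b')=\mathbf 1\Big[f(a_1,\dots,a_r)\ \ge\ \sum_{t=1}^K(b_t-b'_t)\Big].$$

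The encoding is linear in the bits. So a net with $s$ ReLU gates for $f$ gives a circuit for $[f]_m$ with $s$ ReLU gates and one output gate.

## 2 Statement and discussion of the results

### 2.1 One threshold gate for every piece

**Theorem 2.1 (The main theorem).** Let $f$ have $p\ge2$ integral pieces of height $K$, and let $m\ge2$. There are explicit distributions $\mu_1,\dots,\mu_p$ on the inputs of $[f]_m$ with the following property. For every circuit $\mathcal C$ of $Q$-level gates, with $S$ gates and $E$ inner wires, all but at most $S$ of the indices $P$ satisfy
$$\mathbb P_{x\sim\mu_P}\big[\mathcal C(x)=[f]_m(x)\big]\ \le\ \frac12+C\,T\log(Km)\sqrt{\frac{(S+E)\log Q}{m}} .\tag{1}$$

The theorem is proved in Section 3. The circuit may have any depth, and it may weight the individual bits in ways unrelated to their place values.

**Corollary 2.2 (Gate complexity equals the number of pieces).** Let $f$ be the maximum of $p\ge2$ affine functions, and let it have $p$ integral pieces of height $K$. If $m\ge C'T^2p^2\log^2(Km)$, then the smallest LTF circuit for $[f]_m$ has exactly $p$ gates.

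*Proof.* If $S<p$, then some $P$ satisfies (1). Since $S+E\le p^2$, the right side of (1) is below $1$ when $C'$ is large enough.

Conversely, $[f]_m$ is the OR of $p$ threshold functions of the input bits. Compute $p-1$ of them, and feed them with large positive weights into a gate for the last one. ∎

In particular, for the support function of a rational zonotope, suitably scaled, the LTF gate complexity is the number of vertices of the zonotope. The simplest instance is $f(a)=\sum_{j\le s}\max\{0,a_j\}$. It has $2^s$ integral pieces of height $1$, with $a^P\in\{-1,0\}^s$ and $h=0$. Its Boolean version, on $n=(s+2)(m+1)$ bits, is
$$\mathrm{SUM}_{s,m}=\mathbf 1\Big[\sum_{j=1}^s\max\{0,a_j\}\ \ge\ b-b'\Big].$$

**Corollary 2.3 (ReLU gates save exponentially).** The function $\mathrm{SUM}_{s,m}$ is computed by one hidden layer of $s$ ReLU gates, and the following hold.

1. For a suitable $m=O(s^44^s)$, its smallest LTF circuit has exactly $2^s$ gates. This is a gap of $O(\log n)$ versus $n^{1/2-o(1)}$.
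2. For the same $m$ and any $s'\le s$, a circuit for it with $s'$ ReLU gates needs at least $2^{s-s'}-1$ LTF gates, and $2^{s-s'}$ are enough.
3. Let instead $s=\lceil\log_2m\rceil=O(\log n)$. Under the uniform mixture of the $\mu_P$, every LTF circuit agrees with $\mathrm{SUM}_{s,m}$ with probability at most
$$\frac12+O\Big(\sqrt{(S+E)\log^5n\,/\,n}\Big).$$
In particular, LTF formulas and depth $2$ LTF circuits for it need $\Omega(n/\log^5n)$ gates.

*Proof.* Part 1 is Corollary 2.2. The lower bound in part 2 follows from part 1 and Proposition 2.4(a) below. For the upper bound, compute $s'$ of the summands by ReLU gates and treat the others as in Corollary 2.2.

For part 3, use (1) with $T=O(\log n)$ and $m=\Theta(n/\log n)$. The excluded indices carry mass at most $\min\{1,S/m\}\le\sqrt{S/m}$. ∎

Two elementary simulations, in the spirit of Maass (1997), show that these gaps are essentially the largest possible. We prove them in Appendix A.

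**Proposition 2.4.**

(a) A circuit with $s$ ReLU gates and $t$ LTF gates has an equivalent LTF circuit with at most $(t+1)2^s$ gates.

(b) A circuit with one hidden layer of $s$ ReLU gates has an equivalent depth $2$ LTF circuit with at most $s(n+1)+1$ gates.

Thus the worst case cost, in LTF gates, of a circuit with $s$ hidden ReLU gates lies between $2^s$ and $2^{s+1}$.

**Remark.** Taking $Q=2^q$, Theorem 2.1 covers nets whose activations are rounded to $q$ bits while their weights are kept exact. Such a net for $[f]_m$ has either at least $p$ neurons or $q(S+E)=\Omega\big(m/(T\log(Km))^2\big)$.

**Remark.** The weights in $\mathrm{SUM}_{s,m}$ are binary place values, so they span an exponential range. Some such range is necessary. If a hidden layer has integer weights of size at most $W$, then each of its outputs has $O(\log(nW))$ bits. These can be extracted from the top down with one LTF gate per bit.

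### 2.2 A depth hierarchy over Boolean inputs

**Theorem 2.5 (Every layer matters).** Fix $d\ge2$. For infinitely many $n$ there are an explicit function $H_d:\{0,1\}^n\to\{0,1\}$ and an explicit distribution $\mathcal D$ such that:

1. $H_d$ is computed by a depth $d$ LTF formula with $O(\log^{d-1}n)$ gates and integer weights of size at most $n^2$.
2. Every circuit of depth at most $d-1$, made of at most $n^{1/(50d)}$ ReLU and LTF gates, agrees with $H_d$ with probability at most $\frac12+n^{-1/(50d)}$ under $\mathcal D$.

The theorem is proved in Section 4. Each hidden LTF gate can be replaced by two ReLU gates at the same depth. So for both kinds of circuits, removing one layer can raise the number of gates from $\nu$ to $\exp(\Omega(\nu^{1/(d-1)}))$.

**Remark.** All our separations compare numbers of gates. The lower bounds are superpolynomial in the size of the better circuit, but they are sublinear in $n$. For Corollary 2.3, Proposition 2.4(b) shows that little more is possible. For Theorem 2.5, a bound superpolynomial in $n$ would separate the levels of $\mathsf{TC}^0$, and we make no such claim.

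### 2.3 Comparison to earlier results

*Analog gates versus threshold gates.* Maass, Schnitger and Sontag (1991) separated sigmoid nets from threshold circuits at constant size and depth $2$. DasGupta and Schnitger (1996) gave a function with two sigmoid gates which needs $\Omega(\log n)$ LTF gates. These constructions use the curvature of the activation, which a ReLU lacks.

More recently, Li et al. (2026) showed that depth $2$ sigmoidal circuits are exponentially stronger than threshold circuits when the weights are polynomially bounded. Barceló et al. (2026) compare ReLU with eventually constant activations for message passing on graphs. We know of no earlier superpolynomial gap between the ReLU and LTF gate complexities of a Boolean function.

*Depth.* Håstad (1986) and Rossman, Servedio and Tan (2015) proved hierarchy theorems for AND/OR circuits. Impagliazzo, Paturi and Saks (1997) showed that parity needs $n^{\Omega(1/d)}$ LTF gates at depth $d$, which gives only polynomial gaps between constant depths. The lower bounds of Mukherjee and Basu (2017) for deep ReLU circuits restrict the bottom weights. Krishnan and Mossel (2026) prove depth lower bounds for ReLU nets with binary inputs whose output is an exact real number. Theorem 2.5 has a Boolean output, allows all weights and separates adjacent depths.

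## 3 Lower bounds from the number of pieces (Proof of Theorem 2.1)

**Proof sketch.** Inside piece $P$ we add noise to the input along the graph of $f$, so that it does not affect the answer. A gate can be blind to this noise on at most one piece. On every other piece the noise keeps the gate away from its thresholds, and then the circuit sees the rest of the input only through a short additive summary. Such a summary cannot reveal the leading digit of a long number.

We borrow two standard ideas. The maximal set in Lemma 3.2 comes from inverse Littlewood–Offord theory (Tao and Vu, 2009). Placing the leading digit at a random position comes from communication lower bounds for the greater-than function (Miltersen et al., 1998).

### 3.1 The hard distributions

Given $P$, fix the integer part of $a$ to $a^P$, the integer part of $b_1$ to $f(a^P)$, and all other integer parts to $0$. The same bits remain free for every $P$. Group them into *blocks* $x_1,\dots,x_m\in\{0,1\}^T$, where $x_i$ holds the $i$-th fractional bit of each of the $T$ numbers.

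Let $u_j$, $v_t$ and $v'_t$ be the unit vectors of $\mathbb R^T$ belonging to $a_j$, $b_t$ and $b'_t$. Define a linear form $\lambda_P$ by
$$\lambda_P(u_j)=c^P_j,\qquad\lambda_P(v_t)=-1,\qquad\lambda_P(v'_t)=1 .$$
With the integer parts fixed as above,
$$[f]_m=\mathbf 1\Big[\sum_{i=1}^m2^{-i}\lambda_P(x_i)\ge0\Big].\tag{2}$$

Put $V(c)=v_1+\dots+v_c$ for $c\ge0$, and $V(c)=v'_1+\dots+v'_{|c|}$ for $c<0$. The *noise vectors* of piece $P$ are
$$Z_P=\{0\}\cup\{u_j+V(c_j^P):j\le r\}\cup\{v_t+v_1':t\le K\}\cup\{v_1+v_t':2\le t\le K\}.$$
These are $T$ distinct vectors in $\{0,1\}^T$, and $\lambda_P$ vanishes on all of them. The *signal vectors* are $e^+=v'_1$ and $e^-=v_1$. They satisfy $\lambda_P(e^\pm)=\pm1$.

**Definition 4 (The distribution $\mu_P$).** Fix the integer parts as above, and fill the blocks as follows.

1. Mark each block independently with probability $1/2$. Let $i_1<\dots<i_M$ be the marked blocks.
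2. Fill the unmarked blocks with independent uniform elements of $Z_P$.
3. If $M\ge1$, pick $J$ uniformly from $\{1,\dots,M\}$, and pick independent uniform signs $\varepsilon_1,\dots,\varepsilon_M$. Set $x_{i_j}=0$ for $j<J$, and $x_{i_j}=e^{\varepsilon_j}$ for $j\ge J$.

When $M\ge1$, the sum in (2) is $\sum_{j\ge J}\varepsilon_j2^{-i_j}$. So $[f]_m=1$ exactly when $\varepsilon_J=+1$.

The noise vectors of any two pieces together generate the signals.

**Lemma 3.1.** For $P\ne P'$ there is an integer $q\in[1,2K]$ such that each of $qe^+$ and $qe^-$ is a signed sum of at most $5q$ vectors from $Z_P\cup Z_{P'}$, with repetitions allowed.

*Proof.* After exchanging $P$ and $P'$ if needed, choose $j$ with $q:=c_j^P-c_j^{P'}>0$. The difference of the noise vectors $u_j+V(c^P_j)$ and $u_j+V(c_j^{P'})$ is a sum of $q$ increments $V(c)-V(c-1)$. Each increment is some $v_t$ or some $-v'_t$, and
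$$v_t=v_1+(v_t+v_1')-(v_1+v_1'),\qquad -v'_t=v_1-(v_1+v'_t).$$
Hence $qv_1$ is a signed sum of at most $2+2q$ noise vectors. Since $qv'_1=q(v_1+v_1')-qv_1$, the vector $qv'_1$ needs at most $2+3q\le5q$. ∎

### 3.2 The resolution of a gate

**Definition 5.** For a finite indexed family $\Gamma$ of real numbers, let
$$\mathrm{gap}_k(\Gamma)=\max_{(\gamma_1,\dots,\gamma_k)}\ \min_{0\ne\eta\in\{-1,0,1\}^k}\Big|\sum_{\ell=1}^k\eta_\ell\gamma_\ell\Big|,$$
where the maximum is over subfamilies with $k$ members. It is $0$ if there is no such subfamily.

**Lemma 3.2.** If $\mathrm{gap}_k(\Gamma)\le\delta$, then $\Gamma$ has a subfamily with fewer than $k$ members such that every member of $\Gamma$ is within $\delta$ of a $\{-1,0,1\}$-combination of them.

*Proof.* Take a maximal subfamily all of whose nontrivial $\{-1,0,1\}$-combinations exceed $\delta$ in absolute value. It has fewer than $k$ members. Adding any other member $\gamma$ creates a nontrivial combination of absolute value at most $\delta$. By the choice of the subfamily, $\gamma$ has coefficient $\pm1$ in that combination. ∎

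Now fix the circuit. For a gate $g$, let $d_g$ be the number of gates feeding it, so that $\sum_gd_g=E$. Let $w_{g,i}\in\mathbb R^T$ be its weights on block $i$, and put
$$W_g(x)=\sum_{i=1}^m\langle w_{g,i},x_i\rangle .$$
This linear form does not depend on $P$. Define
$$k_g=\big\lceil2T^2\log(11m^3Q^{d_g+1})\big\rceil,\qquad\Gamma_{g,P}=\big(\langle w_{g,i},z\rangle\big)_{i\le m,\ z\in Z_P\setminus\{0\}} .$$

Sort the pieces in increasing order of $\mathrm{gap}_{k_g}(\Gamma_{g,P})$, breaking ties arbitrarily. Let $P_g$ be the first piece and $P'_g$ the second. The *resolution* of $g$ is $\delta_g:=\mathrm{gap}_{k_g}(\Gamma_{g,P'_g})$. Thus
$$\mathrm{gap}_{k_g}(\Gamma_{g,P})\le\delta_g\ \text{ for }P\in\{P_g,P_g'\},\qquad\mathrm{gap}_{k_g}(\Gamma_{g,P})\ge\delta_g\ \text{ for }P\ne P_g.\tag{3}$$

The next two lemmas use the two halves of (3).

**Lemma 3.3 (The signal weights have few generators).** For each gate $g$ there are $\gamma_g\in\mathbb R^{2k_g}$ and integer vectors $N^\pm_{g,i}\in[-10K,10K]^{2k_g}$ such that, for every block $i$,
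$$\big|\langle w_{g,i},e^\pm\rangle-\langle\gamma_g,N^\pm_{g,i}\rangle\big|\le5\delta_g .$$

*Proof.* Apply Lemma 3.2 to $\Gamma_{g,P_g}$ and to $\Gamma_{g,P'_g}$. Concatenate the two subfamilies and pad with zeros to get $\gamma\in\mathbb R^{2k_g}$. For every $z\in Z_{P_g}\cup Z_{P'_g}$ and every $i$, the number $\langle w_{g,i},z\rangle$ is then within $\delta_g$ of a $\{-1,0,1\}$-combination of the entries of $\gamma$.

Let $q$ be given by Lemma 3.1 for these two pieces. Then $q\langle w_{g,i},e^\pm\rangle$ is within $5q\delta_g$ of an integer combination of the entries of $\gamma$, with coefficients of size at most $5q\le10K$. Take $\gamma_g=\gamma/q$. ∎

**Lemma 3.4 (The noise avoids every threshold).** Suppose $P\ne P_g$ and $\delta_g>0$. Then for every $\theta\in\mathbb R$,
$$\mathbb P_{x\sim\mu_P}\big[|W_g(x)-\theta|\le5m\delta_g\big]\le m^{-2}Q^{-d_g-1}.$$

*Proof.* By (3), $\Gamma_{g,P}$ has $k_g$ members whose subset sums are pairwise at least $\delta_g$ apart. Each block supplies fewer than $T$ of them. So we can retain at least $k_g/T$ members $\langle w_{g,i},z_i\rangle$ that come from distinct blocks.

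Call such a block *open* if it is unmarked and $x_i\in\{0,z_i\}$. These events are independent, and each has probability $1/T$. Let $O$ be the number of open blocks.

Condition on the set of open blocks and on the contents of all other blocks. The open blocks are then independent fair choices between $0$ and $z_i$. So $W_g(x)$ is uniform on $2^O$ values that are $\delta_g$-separated. At most $10m+1$ of these lie within $5m\delta_g$ of $\theta$. The probability in question is therefore at most
$$11m\,\mathbb E\big[2^{-O}\big]\le11m\Big(1-\frac1{2T}\Big)^{k_g/T}\le11m\,e^{-k_g/(2T^2)}\le m^{-2}Q^{-d_g-1}.\qquad∎$$

### 3.3 Completing the proof

**Lemma 3.5 (Additive summaries miss the leading sign).** Let $\varepsilon_1,\dots,\varepsilon_M$ be independent uniform signs, and let $J$ be independent of them and uniform on $\{1,\dots,M\}$. Let $Y_j$ be a vector determined by $\varepsilon_j$, and put $\Sigma_j=Y_j+\dots+Y_M$. If $\Sigma_1$ takes at most $e^B$ values, then every function $G$ satisfies
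$$\mathbb P[G(\Sigma_J)=\varepsilon_J]\le\frac12+\sqrt{\frac B{2M}} .$$

*Proof.* Put $\Sigma_{M+1}=0$. Given $\varepsilon_j$, the vector $\Sigma_j$ is a translate of $\Sigma_{j+1}$, which is independent of $\varepsilon_j$. So the mutual information is
$$I_j:=I(\varepsilon_j;\Sigma_j)=H(\Sigma_j)-H(\Sigma_{j+1}).$$
Hence $\sum_jI_j=H(\Sigma_1)\le B$. Pinsker's inequality gives $\mathbb P[G(\Sigma_j)=\varepsilon_j]\le\frac12+\sqrt{I_j/2}$. Now average over $j$ and use the concavity of the square root. ∎

*Proof of Theorem 2.1.* At most $S$ pieces are of the form $P_g$. Fix any other piece $P$, and draw $x\sim\mu_P$.

Let $\Omega$ record the set of marked blocks and the contents of the unmarked ones. Define the summary
$$\sigma=(\sigma_g)_g,\qquad\sigma_g=\sum_{j\ge J}N^{\varepsilon_j}_{g,i_j},$$
with $\sigma=0$ if $M=0$. Define also the estimates
$$\widetilde W_g=\sum_{i\text{ unmarked}}\langle w_{g,i},x_i\rangle+\langle\gamma_g,\sigma_g\rangle .$$
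Each $\widetilde W_g$ is a function of $(\Omega,\sigma)$. By Lemma 3.3, $|W_g(x)-\widetilde W_g|\le5m\delta_g$.

Let $G(\Omega,\sigma)$ be the output of the circuit when every $W_g(x)$ is replaced by $\widetilde W_g$. We first show that it nearly always equals $\mathcal C(x)$.

For our fixed $P$, the argument of gate $g$ is $W_g(x)$ plus an offset which takes at most $Q^{d_g}$ values. The activation of $g$ has fewer than $Q$ breakpoints. Call a number *critical for $g$* if it is a breakpoint minus a possible offset. There are at most $Q^{d_g+1}$ such numbers.

Suppose that $\delta_g=0$, or that no critical number lies within $5m\delta_g$ of $W_g(x)$. Then the replacement leaves the output of $g$ unchanged, whatever values its incoming gates take. Lemma 3.4, a union bound and induction along the gates give
$$\mathbb P\big[\mathcal C(x)\ne G(\Omega,\sigma)\big]\le S/m^2.\tag{4}$$

Next, condition on $\Omega$ and apply Lemma 3.5 with $Y_j=(N^{\varepsilon_j}_{g,i_j})_g$. The entries of $\Sigma_1$ are integers of size at most $10Km$. So we may take
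$$B=\sum_g2k_g\log(20Km+1)=O\big(T^2(S+E)\log Q\,\log^2(Km)\big).$$
By Hoeffding's inequality, $M\ge m/4$ except with probability $e^{-m/8}$. Together with (4) this yields
$$\mathbb P\big[\mathcal C(x)=[f]_m(x)\big]\le\frac12+\sqrt{\frac{2B}m}+\frac S{m^2}+e^{-m/8}.$$
The bound (1) is trivial if $S>m$. Otherwise the last two terms are $O(m^{-1/2})$, and (1) follows. ∎

## 4 Lower bounds against one layer less (Proof of Theorem 2.5)

We remove one layer at a time by random restrictions, as in Impagliazzo, Paturi and Saks (1997) and Kane and Williams (2016). Here the restrictions are correlated, so that each round also costs the target function exactly one layer.

We use the following form of the concentration inequality of Esseen (1968). For independent uniform signs $\xi_i$, real weights $w_i$ not all zero, and $\rho>0$,
$$\sup_{t\in\mathbb R}\ \mathbb P\Big[\Big|\sum_iw_i\xi_i-t\Big|\le\rho\Big]\le\frac{C\rho}{\sqrt{\sum_i\min\{w_i^2,\rho^2\}}} .\tag{5}$$

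### 4.1 The hard function and its distribution

Let $L$ be a large odd integer, and put $\beta=\lceil4d\log_2L\rceil$. Take the complete $\beta$-ary tree whose leaves are at level $1$ and whose root is at level $d$. It has $\nu\le2\beta^{d-1}$ nodes.

**Definition 6 (The function $H_d$).** A node $v$ at level $\ell$ owns a string $x_v$ of $L^{4\ell-3}$ input bits. Write $|x_v|$ for its number of ones. If the children of $v$ are $v_0,\dots,v_{\beta-1}$, set
$$g_v=\mathbf 1\Big[\,|x_v|-\sum_{j=0}^{\beta-1}2^jg_{v_j}\ \ge\ \frac{L+1}2\Big].$$
The sum is empty at a leaf. The function $H_d$ is the value at the root.

For large $L$ we have $L^{4d-3}\le n\le\nu L^{4d-3}\le L^{4d}$. This gives part 1 of the theorem.

**Definition 7 (The distribution $\mathcal D$).** The bits are set in rounds $k=1,\dots,d$. Round $k<d$ has two steps.

1. Every node of level greater than $k$ is *continuing*. It leaves unset a uniformly random subset consisting of an $L^{-4}$ fraction of its unset bits. It sets the others independently and uniformly.
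2. Every node of level $k$ is *closing*, and has exactly $L$ unset bits. Suppose it is the child $v_j$ of $v$. It sets these bits uniformly, conditioned on their majority being the $j$-th binary digit of the number of ones set so far in $x_v$.

In round $d$ the root sets its last $L$ bits uniformly. Apart from the stated conditioning, all choices are independent.

By induction on the level, $g_v$ is the majority of the last $L$ bits set at $v$. Indeed, the children of $v$ spell out the number of ones among its other bits, and the gate subtracts exactly this number. Hence **$H_d$ is a fair bit, independent of the first $d-1$ rounds.**

### 4.2 One round fixes one layer

From here on we view the bits as signs $\pm1$.

**Lemma 4.1.** Let $1\le k<d$, and condition on any outcome of the first $k-1$ rounds. Let $\varphi$ be an affine function of the unset signs. Let $\psi$ be its value when the signs still unset after round $k$ are replaced by $0$. Then
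$$\mathbb P\big[\mathbf 1[\varphi\ge0]\ne\mathbf 1[\psi\ge0]\big]\le C\nu L^{-1/6}.$$

*Proof.* For a continuing node $v$, let $A_v$ consist of the $L$ unset signs whose weights in $\varphi$ are largest in absolute value. Let $\sigma_v^2$ be the sum of the squared weights of its other unset signs. Let $v^*$ maximize $\sigma_v$, and put $\tau=L^{-3/2}\sigma_{v^*}$.

*Step 1: the later rounds contribute little.* Fix a continuing node $v$. Except with probability $L^{-3}$, all of $A_v$ is set in round $k$. Let $R_v$ be the contribution to $\varphi$ of the signs of $v$ outside $A_v$ which are set after round $k$.

Given the choices of positions, the unset signs of $v$ have density at most $2$ with respect to the uniform distribution. This is because the only conditioning on them is on one majority, whose prescribed value depends only on the parent. So $\mathbb E[R_v^2]\le2L^{-4}\sigma_v^2$, and $\mathbb P[|R_v|>\tau]\le2/L$. A union bound gives
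$$\mathbb P\big[|\varphi-\psi|>\nu\tau\big]\le3\nu/L .$$

If $\tau=0$ we are done. Otherwise it is enough to bound $\mathbb P[|\psi|\le\nu\tau]$. Call an unset sign of a closing node *heavy* if its weight has absolute value at least $\tau$.

*Step 2: the case where some closing node has at least $L^{1/3}$ heavy signs.* Condition on everything else in round $k$. The signs of this node then have density at most $2$. So (5) with $\rho=\nu\tau$ gives $\mathbb P[|\psi|\le\nu\tau]=O(\nu L^{-1/6})$.

*Step 3: the case where every closing node has fewer than $L^{1/3}$ heavy signs.* Let $\psi'$ be $\psi$ without the terms of the closing nodes that are not heavy. Then $|\psi-\psi'|\le\nu L\tau$. So it is enough to bound $\mathbb P[|\psi'|\le\rho]$ for $\rho=2\nu L\tau$.

Fixing fewer than $L^{1/3}$ out of $L$ uniform signs changes the probability of either majority by $O(L^{1/3}/\sqrt L)$. By Bayes' rule, the heavy signs of a closing node are therefore within $O(L^{-1/6})$ of uniform in total variation, whichever majority is prescribed. At a total cost of $O(\nu L^{-1/6})$, we may thus treat all heavy signs as uniform and independent of the continuing nodes.

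The contribution $U$ of $v^*$ to $\psi'$ is now independent of the rest of $\psi'$. It remains to bound $\sup_t\mathbb P[|U-t|\le\rho]$.

Except with probability $L^{-3}+2L^{-4}$, the signs of $v^*$ set in round $k$ include all of $A_{v^*}$ and carry at least half of $\sigma_{v^*}^2$. Here the second term comes from Markov's inequality. Condition on such a choice of positions.

- If every weight in $A_{v^*}$ has absolute value at least $\rho$, then (5) gives the bound $O(L^{-1/2})$.
- Otherwise every weight of $v^*$ outside $A_{v^*}$ has absolute value below $\rho$. Then (5) gives the bound $O(\rho/\sigma_{v^*})=O(\nu L^{-1/2})$.

Adding the error terms proves the lemma. ∎

*Proof of Theorem 2.5, part 2.* Take a circuit of depth at most $d-1$ with $S$ gates. The *state* of a gate is the bit which says whether its argument is nonnegative. Once the states of all gates of depth less than $k$ are specified, the argument of each gate of depth $k$ becomes a specified affine function of the input. This holds for ReLU and LTF gates alike.

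We guess the states in order of depth. For a gate of depth $k$, let $\varphi$ be the affine function given by the states guessed so far. It is determined by the first $k-1$ rounds. Our guess for the state of this gate is $\mathbf 1[\psi\ge0]$, which is determined by the first $k$ rounds.

By Lemma 4.1, except with probability $CS\nu L^{-1/6}$, every gate has $\mathbf 1[\varphi\ge0]=\mathbf 1[\psi\ge0]$. On that event all the guesses are correct, by induction on depth. The guess for the output gate is determined by the first $d-1$ rounds, so it is independent of the fair bit $H_d$. The agreement with $H_d$ is therefore at most
$$\frac12+CS\nu L^{-1/6}.$$

Finally, $n\le L^{4d}$ gives $S\le n^{1/(50d)}\le L^{12/150}$. For large $L$ we also have $C\nu\le L^{1/150}$. So the excess over $\frac12$ is at most $L^{-12/150}\le n^{-1/(50d)}$. ∎

## 5 Conclusion

When gates are counted, neither ReLU activations nor depth can be exchanged for the other. No number of threshold layers makes up for a single layer of ReLU gates, and ReLU gates do not make up for one missing layer. For convex functions, the number of pieces turns out to be an exact measure of Boolean circuit size.

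We leave two questions open. *Firstly*, for LTF circuits of unrestricted depth and fan-out our bound on the number of gates is $n^{1/2-o(1)}$, and it becomes nearly linear only when inner wires are counted too. Can it be made nearly linear for gates alone? *Secondly*, the known polynomial simulations need either bounded depth or bounded weight length. Does every polynomial size ReLU circuit, of unrestricted depth and with arbitrary real weights, have a polynomial size LTF circuit?

## Appendix A: Simulating ReLU gates by LTF gates (Proof of Proposition 2.4)

(a) For $\pi\in\{0,1\}^j$, let $I_\pi$ indicate that the first $j$ ReLU gates have the states $\pi$. For each gate $g$ preceded by exactly $j$ ReLU gates, and each $\pi\in\{0,1\}^j$, we build an LTF gate $g_\pi$ whose output is $I_\pi$ times the state of $g$.

We build these in order. If $g'$ is the $(j+1)$-th ReLU gate, then
$$I_\emptyset=1,\qquad I_{\pi1}=g'_\pi,\qquad I_{\pi0}=I_\pi-g'_\pi .$$
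So each $I_\pi$ is an affine function of gates already built.

When $I_\pi=1$, the argument of $g$ equals a fixed affine function $\ell$ of the input and of gates already built. Put $g_\pi=\mathbf 1[\ell-R(1-I_\pi)\ge0]$, where $R$ exceeds every possible value of $\ell$.

The new output is the OR of the copies of the old output gate. The ReLU gates have $2^s-1$ copies in all, and the LTF gates have at most $t2^s$. With the OR gate the total is at most $(t+1)2^s$.

(b) Let $g=\mathbf 1[w_0+\langle w,x\rangle\ge0]$. On Boolean inputs,
$$\max\{0,w_0+\langle w,x\rangle\}=w_0\,g+\sum_{i=1}^nw_i\,(x_i\wedge g).$$
For large $R$ we have $x_i\wedge g=\mathbf 1[w_0+\langle w,x\rangle-R(1-x_i)\ge0]$, which is a single LTF gate. So each hidden ReLU gate can be replaced by $n+1$ hidden LTF gates. ∎
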